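# On the Minimax Value of Pre-training for Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the best model in a misspecified class depends on the test distribution. The usual remedy is to estimate the density ratio from unlabeled data and then reweight the loss. We determine, up to logarithmic factors, what such pre-training can achieve. Suppose there are $n$ labeled source samples and $m$ unlabeled samples from each distribution. The log density ratio is $\alpha$-Hölder on $[0,1]^d$, while the source distribution and the bounded regression function are arbitrary. For a class of ReLU networks of VC-dimension $D$, the minimax excess target risk is $D/n$ when $\alpha\ge d/3$, and otherwise it is

$$\frac Dn+\min\Big\{\big(n(n+m)\big)^{-\frac{\alpha}{d-\alpha}},\ (n+m)^{-\frac{2\alpha}{d}}\Big\}.$$

Hence for $\alpha\ge d/3$ the rate of an oracle that knows the density ratio is attainable with no target data. One estimator attains it for all targets at once. Reweighting cannot do the same: even for the class of constants, and with $m=n$, it needs $\alpha\ge d/2$. We also obtain the necessary and sufficient number of pre-training samples, and show that no inverse power of the lower bound on the ratio is needed.

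**Keywords:** Covariate shift, misspecification, importance weighting, minimax rates, boosting.

## 1 Introduction

Importance weighting was proposed for misspecified models (Shimodaira, 2000). When the model contains the regression function, suitable unweighted estimators are often optimal (Ma et al., 2023; Ge et al., 2023). When it does not, least squares converges to the best model for the source, which need not be the best model for the target. Weighting by the density ratio $\varrho$ removes this bias (Cortes et al., 2010), but in practice $\varrho$ has to be estimated.

Duan et al. analyze the resulting two-stage procedure for deep networks. They assume that $\lambda\le\varrho\le\Lambda$ and that $\log\varrho$ is $\alpha$-Hölder, and they estimate $\varrho$ by logistic regression on $m$ unlabeled samples. Their oracle inequality has remainder $D/n+m^{-2\alpha/(d+2\alpha)}$, where $D$ is the VC-dimension of the regression class. They derive from it a rule for choosing $m$, and leave open the optimal dependence on $\Lambda$ and $\lambda$. Later work treats unbounded ratios (Xu et al., 2025; Liu et al., 2026) and learned representations (Jiao et al., 2026). These two-stage analyses also pass through the estimation error of the ratio.

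We show that this error is not the true cost of an unknown ratio. A small fluctuation of $\varrho$ moves the target optimum only if the residuals are correlated with it. In that case the residuals are slightly predictable from source data, and predicting them lowers the risk. This gain can cover the loss caused by the fluctuation, even at scales where the sample is much too small to estimate anything consistently. Comparing the two effects gives the threshold $\alpha=d/3$.

### 1.1 Contributions

(i) We construct an estimator that uses no target data and satisfies an oracle inequality with leading constant one, simultaneously for all targets with an $\alpha$-Hölder log ratio. Up to logarithms, its remainder is $D/n$ for $\alpha\ge d/3$.

(ii) We find the minimax rate for all $n$, $m$ and $\alpha$, and hence the required pre-training sample size.

(iii) We prove that reweighted least squares can be polynomially suboptimal, however the weights are obtained.

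(iv) We show that the upper bound on the ratio replaces $n$ by $n/\Lambda$ in the target-free rate, and that no inverse power of $\lambda$ is needed.

### 1.2 Main Results

Write $\bar m=n+m$ and

$$\Delta_{n,m}=\begin{cases}0,&\alpha\ge d/3,\\ \min\big\{(n\bar m)^{-\frac{\alpha}{d-\alpha}},\ \bar m^{-\frac{2\alpha}{d}}\big\},&\alpha<d/3.\end{cases}$$

Let $\omega=1$ if $\alpha\ge d/3$, and $\omega=2\alpha/(d-\alpha)$ otherwise.

Table 1: Remainders in the target oracle inequality, up to logarithms.

| Estimator | Extra information | Remainder | |
|---|---|---|---|
| Pre-training reweighted¹ | $m$ unlabeled samples | $D/n+m^{-\frac{2\alpha}{d+2\alpha}}$ | Duan et al. |
| Boosted | None | $D/n+n^{-\omega}$ | Theorem 4 |
| Undersmoothed reweighted² | $m\ge n$ unlabeled samples | $D/n+m^{-\frac{2\alpha}{d}}$ | Theorem 9 |
| Minimax rate | $m\ge0$ unlabeled samples | $D/n+\Delta_{n,m}$ | Theorem 10 |

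1. With a leading constant larger than one.
2. For $\alpha<d/2$.

### 1.3 Preliminaries and Notations

**Notations** We write $Ph$ for the mean of $h(X,Y)$ under the source law, and $\widehat Ph$ for an empirical mean. The map $T_\theta$ truncates to $[-\theta,\theta]$. Put $\ell=\log(en)$. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ depend only on $d$, $\alpha$ and the radius $H$ below. The symbol $\widetilde{\mathcal O}$ also hides a power of $\ell$. We take $n$ larger than a constant throughout.

Let $\mathcal I_j$ be the partition of $[0,1]^d$ into $N_j=2^{jd}$ dyadic cubes, and let $\gamma_j=2^{-j\alpha}$ and $s=\lceil\alpha\rceil-1$. For a multi-index $|\nu|\le s$, define $\psi_{j,\nu}(x)=(2^j(x-x_I))^\nu$ on each $I\in\mathcal I_j$, where $x_I$ is the lower corner of $I$. Thus $0\le\psi_{j,\nu}\le1$.

**Definition 1 (Hölder norm)** *The norm $\|u\|_{\mathcal H^\alpha}$ is the largest supremum norm of a derivative of $u$ of order at most $s$, plus the largest $(\alpha-s)$-Hölder constant of a derivative of order $s$.*

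**Definition 2 (Rich class)** *A class of $[-1,1]$-valued functions is $D_0$-rich if it contains all constants in $[-1,1]$ and takes every pattern of values $\pm1$ on some $D_0\ge1$ points of $[0,1/2]^d$.*

ReLU networks of width $W$ and depth $L$, truncated by $T_1$, form a $D_0$-rich class with $D_0$ equal to their VC-dimension, as one sees by rescaling the first and last layers. For $W,L$ above a constant, this dimension and the pseudo-dimension are both of order $W^2L^2$ up to logarithms (Bartlett et al., 2019; Lu et al., 2021).

### 1.4 Organization

Section 2 discusses earlier work. Section 3 defines the problem and two estimators. Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A to D.

## 2 Related Topics

### 2.1 Covariate Shift with an Approximable Regression Function

Most minimax results assume that the regression function is smooth (Ma et al., 2023; Zamolodtchikov, 2026). Amortila et al. (2024) need no target data, but pay a constant multiple of the squared supremum-norm approximation error. Doubly robust methods (Kato et al., 2023) gain by also estimating the regression function. Here that function is only bounded.

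### 2.2 Universal Adaptability

Kim et al. (2022) showed that one predictor trained on the source can serve a whole class of shifts, using multicalibration (Hébert-Johnson et al., 2018). Multi-group learning has a similar aim (Blum and Lykouris, 2020; Tosh and Hsu, 2022). These results pay for the cardinality or entropy of the class of weights. For Hölder weights, even a bound of the form entropy$/n$ plus squared discretization error gives only $n^{-2\alpha/(d+2\alpha)}$.

We take from this literature the idea that a correlation with the residual yields a decrease in loss; see also Błasiok et al. (2023). The new ingredients are a weak learner that works below the estimation threshold, and a stopping rule that compares its gain with the distance to the hypothesis class.

### 2.3 Aggregation and Functional Estimation

Our pair estimator (4) is a two-point version of $Q$-aggregation (Dai et al., 2012), analyzed by an offset inequality as in Liang et al. (2015). Undersmoothing is a standard semiparametric device (Newey and Robins, 2018), and our local interpolation uses barycentric spanners (Awerbuch and Kleinberg, 2008).

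The lower bound combines the correlated bumps of Robins et al. (2009) with Poisson moment matching (Wu and Yang, 2016), which Zeng et al. (2024) apply to treatment effects. Such constructions show that a functional is hard to estimate. That is not enough here, because a predictor can beat every member of the class. We limit this advantage by adding decoy cells.

## 3 Problem Formulation

Let $P$ and $Q$ be laws of $(X,Y)$, with $X\in[0,1]^d$ and the same conditional law of $Y$ given $X$. Put $f_0(x)=\mathbb E[Y\mid X=x]$. We observe $n$ pairs from $P$, $m$ covariates from $P_X$, and $m$ covariates from $Q_X$, all independent.

**Assumption 1 (Boundedness)** *We have $|Y|\le1$. The class $\mathcal F$ is pointwise measurable, takes values in $[-1,1]$, and has pseudo-dimension at most $D$, where $D\ge1$.*

**Assumption 2 (Smooth log ratio)** *We have $dQ_X=\varrho\,dP_X$ with $\|\log\varrho\|_{\mathcal H^\alpha}\le H$, for known $\alpha,H>0$.*

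Define the regret and the minimax regret by

$$\mathrm{Reg}_Q(f)=\|f-f_0\|_{L^2(Q_X)}^2-\inf_{g\in\mathcal F}\|g-f_0\|_{L^2(Q_X)}^2,\qquad \mathcal R_{n,m}=\inf_{\widehat f}\sup_{P,Q}\mathbb E\,\mathrm{Reg}_Q(\widehat f).$$

The supremum is over pairs satisfying both assumptions, and $\widehat f$ need not belong to $\mathcal F$.

The leading constant one is essential. Since $e^{-H}\le\varrho\le e^H$, unweighted least squares already comes within a constant multiple of the target approximation error. The purpose of weighting is to remove that multiple.

Both estimators begin by setting aside a quarter of the labeled sample. On these covariates they choose a smallest $1/n$-net $\mathcal G\subseteq\mathcal F$ for the empirical $L^1$ norm. Put $M=|\mathcal G|$.

### 3.1 Boosted Estimators

This estimator uses only source data. Erase the labels of half of the remaining pairs, and pool them with the unlabeled source sample. Divide the data into $\mathcal O(\ell^4)$ labeled batches of size $n_0\asymp n/\ell^4$ and unlabeled batches of size $m_0\asymp\bar m/\ell^4$.

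Given an accuracy $\varepsilon\in[1/n,1]$, let $J$ be the least $j\ge0$ with $\gamma_j^2\le\varepsilon$. Set

$$\theta_j=C_1\ell\gamma_j,\qquad \eta=c_2\ell^{-2},\qquad \kappa_j=C_3\ell\theta_j^2/m_0,$$

with constants chosen in this order in Appendix B.

Let $f$ be a current fit, with residual $r=Y-f(X)$. For $g\in\mathcal G$, $j\le J$ and $|\nu|\le s$, define

$$\chi=\psi_{j,\nu}\,T_{\theta_j}(g-f),\qquad \phi=\sum_{I\in\mathcal I_j}\frac{\widehat P[1_I\chi r]}{\widehat P'[1_I\chi^2]+\kappa_j}\,1_I\chi. \tag{1}$$

Here $\widehat P$ uses a labeled batch and $\widehat P'$ an unlabeled batch. So $\phi$ is a cellwise ridge regression of the residual on the truncated disagreement with $g$.

**Algorithm 1** Boosting on the source.

Start from $f_1=0$. For $k=1,\dots,\lceil C_3\ell^3\rceil$, with $f=f_k$:

1. For each of $\lceil C_3\ell\rceil$ fresh pairs of batches, compute (1) for all $(g,j,\nu)$.
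2. Let $\mathcal C_k$ contain all functions $T_1(2^{-i}\phi)$ with $0\le i\le C_3\ell$, and all $\pm(g-f_k)/3$ with $g\in\mathcal G$.
3. On a fresh labeled batch, compute $\widehat\delta_k=\min_{g\in\mathcal G}\widehat P(g-f_k)^2$ and $\widehat G_k=\max_{h\in\mathcal C_k}\widehat P[2hr-2h^2]$. Let $h_k$ be a maximizer.
4. If $\widehat G_k\le\eta(\widehat\delta_k+\varepsilon)$, **output** $f_k$. Otherwise set $f_{k+1}=T_1(f_k+h_k)$.

If the loop ends without an output, return $0$.

### 3.2 Undersmoothed Reweighted Estimators

The second estimator uses weights that are noisy but have very small bias. As in Duan et al., toss fair coins $Z_1,\dots,Z_m\in\{0,1\}$. Keep the $i$th target point if $Z_i=1$ and the $i$th source point otherwise. Then

$$\pi(x):=\Pr(Z=1\mid X=x)=\frac{\varrho(x)}{1+\varrho(x)}\in[a,1-a],\qquad a=\frac1{1+e^H}.$$

Append an independent uniform coordinate to each kept covariate. Call the results $U_i\in[0,1]^{d+1}$, and their law $\mu$. Let $\Psi(u)\in\mathbb R^q$ list the monomials of degree at most $s$ in the first $d$ coordinates.

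Build a tree of cells as follows. Its levels $j\le J'$ consist of the dyadic cubes times $[0,1]$, where $N_{J'}\asymp m$. A further $\lceil\log_2m\rceil$ levels bisect only the last coordinate.

Split the sample into $K^2$ equal batches, with $K=\lceil C\ell\rceil$. For a batch and a cell $I$, consider the vectors $\Psi(U_i)$ with $U_i\in I$. Choose among them a basis of their span with maximal volume, indexed by $\mathcal B_I$. Put

$$I^\circ=\Big\{u\in I:\ \Psi(u)=\sum_{i\in\mathcal B_I}w_i(u)\Psi(U_i)\text{ with all }|w_i(u)|\le1\Big\},\qquad \widetilde\pi(u)=\sum_{i\in\mathcal B_I}w_i(u)Z_i. \tag{2}$$

In the definition of $\widetilde\pi(u)$, the cell $I$ is the deepest one with $u\in I^\circ$. If there is none, set $\widetilde\pi(u)=0$.

Average these $K^2$ estimates in groups of $K$, and truncate the averages to $[0,1-a/2]$. This gives $\widehat\pi_1,\dots,\widehat\pi_K$. Since $\varrho=\sum_{k\ge1}\pi^k$, we set

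$$\widehat\varrho(x)=\int_0^1\sum_{k=1}^K\prod_{l=1}^k\widehat\pi_l(x,v)\,dv. \tag{3}$$

Finally, using the remaining labeled data, output $\widehat f=(\widehat g_1+\widehat g_2)/2$, where

$$(\widehat g_1,\widehat g_2)\in\operatorname*{argmin}_{g_1,g_2\in\mathcal G}\widehat P\Big[\widehat\varrho\,\Big((g_1-Y)^2+(g_2-Y)^2-\tfrac14(g_1-g_2)^2\Big)\Big]. \tag{4}$$

## 4 Convergence Rates Analysis

This section answers the following question.

> *How much regret is caused by not knowing the density ratio, and how many unlabeled samples remove it?*

Assumptions 1 and 2 are in force throughout.

### 4.1 Boosted Estimators

**Lemma 3 (Oracle inequality of boosted estimator)** *Fix $\mathcal G$. Suppose that, for a sufficiently large constant $C_4$,*

$$\varepsilon\ge C_4\ell^7\max_{0\le j\le J}\Big(\frac{\log(eM)}n+\frac{\gamma_j^4N_j}{n}+\frac{\gamma_j^3N_j}{\sqrt{n\bar m}}\Big). \tag{5}$$

*With probability at least $1-1/n$, the output of Algorithm 1 satisfies*

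$$\|\widehat f-f_0\|_{L^2(Q_X)}^2\le\min_{g\in\mathcal G}\|g-f_0\|_{L^2(Q_X)}^2+C\varepsilon$$

*simultaneously for all $Q$ satisfying Assumption 2.*

**Theorem 4 (Convergence rates without target data)** *Let $m=0$. For a suitable $\varepsilon$, with probability at least $1-2/n$,*

$$\sup_Q\mathrm{Reg}_Q(\widehat f)\le\widetilde{\mathcal O}\Big(\frac Dn+n^{-\omega}\Big).$$

**Remark 5** *The exponent has the following heuristic explanation. On $N\gg\bar m$ cells, the ratio can fluctuate by $\gamma=N^{-\alpha/d}$. Labels aligned with these fluctuations cost regret $\gamma^2$. Remembering the labels of visited cells would gain $n/N$. However, the informative cells can hide among uninformative cells of mass $1/\bar m$, which reduces the gain to $n\bar m/N^2$. Loss and gain balance at $\gamma^2=(n\bar m)^{-\alpha/(d-\alpha)}$. For $\bar m=n$, this equals $1/n$ at $\alpha=d/3$.*

The constants above may be exponential in $H$. The next result makes that dependence polynomial and isolates the role of $\Lambda$.

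**Corollary 6 (Upper and lower bounds on the ratio)** *Let $m=0$ and $K_H=(1+H)^{d/(\alpha\wedge1)}$. There is an estimator such that, whenever $\varrho\le\Lambda$,*

$$\mathbb E\,\mathrm{Reg}_Q(\widehat f)\le\widetilde{\mathcal O}\Big(\frac{K_H\Lambda D}{n}+\Big(\frac{K_H\Lambda}{n}\Big)^{\omega}\Big).$$

*Conversely, suppose that $\mathcal F$ is $D_0$-rich, $H\ge C\ell$, and $4\le\Lambda\le cn/D_0$. Then every estimator has expected regret at least $c\Lambda D_0/n+c\ell^{-6}(\Lambda/n)^\omega$ for some pair with $\varrho\le\Lambda$. The first term of this lower bound holds for every $m$. All constants here depend only on $d$ and $\alpha$.*

**Remark 7** *For $H$ a large multiple of $\log n$, both $\Lambda$ and $1/\lambda$ can be polynomial in $n$, while $K_H$ is a logarithmic factor. In this regime, if $\alpha\ge d/3$, the minimax regret for ReLU classes is $\Lambda D/n$ up to logarithms, for every $m$. This answers, in that range, the regret form of the question in Remark 28 of Duan et al.*

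### 4.2 Undersmoothed Reweighted Estimators

Here $\alpha<d/2$ and $m\ge n$. We discard unlabeled samples beyond the first $\lceil n^{d/(2\alpha)}\rceil$, so that $\log m\asymp\ell$.

**Lemma 8 (Error of the density-ratio estimator)** *The estimator (3) satisfies $0\le\widehat\varrho\le C$. Let $\Phi$ be a fixed finite set of bounded functions of $(x,y)$. With probability at least $1-1/n$, every $\varphi\in\Phi$ satisfies*

$$|P[(\widehat\varrho-\varrho)\varphi]|\lesssim\ell^3(P\varphi^2)^{1/2}\Big(m^{-\alpha/d}+\sqrt{\frac{\log|\Phi|+\ell}{m}}\Big).$$

**Theorem 9 (Convergence rates of undersmoothed estimator)** *The estimator (4) satisfies*

$$\mathbb E\,\mathrm{Reg}_Q(\widehat f)\le\widetilde{\mathcal O}\Big(\frac Dn+m^{-2\alpha/d}\Big).$$

### 4.3 Minimax Rates

**Theorem 10 (Minimax rates of the two-stage problem)** *For every $\alpha>0$ and $m\ge0$,*

$$\mathcal R_{n,m}\le\widetilde{\mathcal O}\Big(\frac Dn+\Delta_{n,m}\Big).$$

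*If $\mathcal F$ is $D_0$-rich with $D_0\le n$, then*

$$\mathcal R_{n,m}\gtrsim\frac{D_0}n+\ell^{-6}\Delta_{n,m}.$$

**Theorem 11 (Limits of reweighting)** *Let $\mathcal F$ be the class of constants in $[-1,1]$. Every estimator with values in $\mathcal F$ has worst-case expected regret at least $c\ell^{-4}\bar m^{-2\alpha/d}$.*

Theorem 11 covers least squares over $\mathcal F$ with any data-dependent weights. For $d/3\le\alpha<d/2$ and $m=n$, all these estimators are polynomially slower than $1/n$. Algorithm 1 attains $1/n$ up to logarithms with $m=0$.

Solving $\Delta_{n,m}\le D/n$ for the network size used by Duan et al. gives the following consequence of Theorem 10.

**Corollary 12 (Pre-training sample size)** *Let $\mathcal F$ be a truncated ReLU class with $D\asymp n^{d/(d+2\beta)}$, where $\beta>0$. If $\alpha\ge\beta d/(d+3\beta)$, regret $\widetilde{\mathcal O}(n^{-2\beta/(d+2\beta)})$ is attainable with $m=0$. Otherwise, up to logarithms, it is necessary and sufficient that*

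$$m\gtrsim\min\Big\{n^{\frac{\beta d}{\alpha(d+2\beta)}},\ n^{\frac{2\beta(d-\alpha)}{\alpha(d+2\beta)}-1}\Big\}.$$

**Remark 13** *In the second case both exponents exceed one. So pre-training is either unnecessary or needs polynomially more unlabeled than labeled samples. The sufficient size $n^{\beta(d+2\alpha)/(\alpha(d+2\beta))}$ of Duan et al. is larger by a factor of at least $n^{2\beta/(d+2\beta)}$. Necessity refers to regret with an arbitrary $f_0$. The upper bounds also hold under their sub-Gaussian noise: truncating $Y$ at $C\sqrt\ell$ changes $f_0$ by $\mathcal O(1/n)$, and rescaling costs a logarithm.*

## 5 Conclusion

We have determined, up to logarithms, the minimax regret of regression under a smooth unknown covariate shift. Above the threshold $\alpha=d/3$, unlabeled data cannot improve the rate. Below it, they can help only when they outnumber the labeled data.

The results are statistical. Algorithm 1 is polynomial in the sample size and in $M$, but $M$ can be exponential in $D$. We have not addressed adaptation to $\alpha$, the exact logarithmic factors, or the joint dependence on $\Lambda$ and $m$ when $\alpha<d/3$.

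## Appendix A. Supplementary Lemmas

We use Bernstein's inequality in the following form. Suppose that $|\varphi|\le C|h|$ and $|h|\le2$, and fix $c>0$. On a sample of size $n'$, with probability at least $1-2e^{-x}$,

$$|(\widehat P-P)\varphi|\le cPh^2+C'x/n', \tag{6}$$

where $C'$ depends on $c$ and $C$.

**Lemma 14** *We have $\log M\lesssim D\ell$. With probability at least $1-1/n$, replacing $\mathcal F$ by $\mathcal G$ increases the target approximation error by at most $CD\ell/n$, for every admissible $Q$.*

**Proof of Lemma 14** We use two results of Haussler (1992). First, the $L^1$ covering numbers of $\mathcal F$ at radius $t$ are at most $(C/t)^{CD}$ under every probability measure. Second, for a bounded nonnegative class with such covering numbers, a sample of size $\asymp n$ satisfies $Ph\le2\widehat Ph+CD\ell/n$ for all $h$ in the class, with probability at least $1-1/n$.

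Apply the second result to $\{|g-g'|:g,g'\in\mathcal F\}$. Each $g\in\mathcal F$ then has a $g'\in\mathcal G$ with $P|g-g'|\lesssim D\ell/n$. Their target risks differ by at most $4e^HP|g-g'|$. ∎

## Appendix B. Error Analysis for Boosted Estimators

Fix $f$ with $|f|\le1$. For $g\in\mathcal G$, write $b=g-f$ and $B=Pb^2+\varepsilon$. Note that $|r|\le2$ and

$$(f-Y)^2-(g-Y)^2=2br-b^2.$$

With $\chi$ from (1), put

$$S_{g,j,\nu}=\sum_{I\in\mathcal I_j}|P[1_I\chi r]|.$$

Call $f$ *balanced* if $\gamma_jS_{g,j,\nu}\le c_1B/\ell$ for all $(g,j,\nu)$. This property involves only the source law.

**Lemma 15** *For large $C_1$ and small $c_1$, a balanced $f$ satisfies $P[\varrho(2br-b^2)]\le C\varepsilon$ for all $g\in\mathcal G$ and all admissible $\varrho$.*

**Proof of Lemma 15** We have $\varrho\ge\lambda:=e^{-H}$ and $\|\varrho\|_{\mathcal H^\alpha}\le C$. Let $\varrho_j$ be the piecewise Taylor polynomial of $\varrho$ of degree $s$ on $\mathcal I_j$, and let $\varrho_{-1}=0$. Then $\|\varrho-\varrho_j\|_\infty\le C\gamma_j$. By equivalence of norms on polynomials,

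$$\varrho_j-\varrho_{j-1}=\sum_{I\in\mathcal I_j}\sum_{|\nu|\le s}c_{I,\nu}1_I\psi_{j,\nu},\qquad |c_{I,\nu}|\le C\gamma_j.$$

Telescope $\varrho$ and use $|b-T_\theta b|\le b^2/\theta$. This gives

$$2P[\varrho br]\le C\sum_{j\le J}\sum_\nu\gamma_jS_{g,j,\nu}+C\sum_{j\le J}\frac{\gamma_j}{\theta_j}Pb^2+C\gamma_JP|b|.$$

Since $J+1\lesssim\ell$, the first term is at most $\lambda B/2$ for small $c_1$. The second is at most $\lambda Pb^2/4$ for large $C_1$. The third is at most $\lambda Pb^2/4+C\varepsilon$. Subtracting $P[\varrho b^2]\ge\lambda Pb^2$ proves the claim. ∎

**Lemma 16 (Weak learning)** *Assume (5), and let $(g,j,\nu)$ satisfy $\gamma_jS_{g,j,\nu}>c_1B/\ell$. With probability at least $1/2$ over one pair of batches, some $h=T_1(2^{-i}\phi)$ with $0\le i\le C_3\ell$ satisfies*

$$P[2hr-3h^2]\ge4\eta B.$$

**Proof of Lemma 16** Drop the indices $g,j,\nu$. Put

$$a_I=P[1_I\chi r],\qquad \sigma_I=P[1_I\chi^2],\qquad \widehat\sigma_I=\widehat P'[1_I\chi^2]+\kappa,\qquad R=B+N\kappa.$$

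Note that $\sum_I\sigma_I\le B$.

*Step 1. The denominators.* We have $\chi^2\le\theta^2$ and $\log N\lesssim\ell$. For large $C_3$, Bernstein's inequality and a union bound show that, with probability at least $7/8$,

$$\tfrac12(\sigma_I+\kappa)\le\widehat\sigma_I\le2(\sigma_I+\kappa)\quad\text{for all }I.$$

Condition on such an unlabeled batch. By the Cauchy–Schwarz inequality,

$$A:=\sum_I\frac{a_I^2}{\widehat\sigma_I}\ge\frac{S^2}{2R}\ge\frac{c_1^2B^2}{2\ell^2\gamma^2R}. \tag{7}$$

*Step 2. Two moments.* The quantity $P[\phi r]$ equals the empirical mean of $\sum_I(a_I/\widehat\sigma_I)1_I\chi r$ over the labeled batch. It therefore has mean $A$, and variance at most

$$\frac4{n_0}\sum_I\frac{a_I^2\sigma_I}{\widehat\sigma_I^2}\le\frac{8A}{n_0}.$$

By concavity of $t\mapsto t/(t+\kappa)$,

$$\mathbb E\,P\phi^2\le\sum_I\Big(a_I^2+\frac{4\sigma_I}{n_0}\Big)\frac{\sigma_I}{\widehat\sigma_I^2}\le2A+\frac{16}{n_0}\sum_I\frac{\sigma_I}{\sigma_I+\kappa}\le2A+\frac{16NB}{n_0R}=:\frac V8.$$

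*Step 3. Consequences of (5).* We have $\kappa\lesssim\ell^7\gamma^2/\bar m$ and $n_0\asymp n/\ell^4$. For large $C_4$, condition (5) therefore gives

$$\gamma^2N\kappa\le\varepsilon,\qquad \frac{\ell^2\gamma^4N}{n_0}\le\varepsilon,\qquad \frac{\ell^2\gamma^4N^2\kappa}{n_0}\le\varepsilon^2.$$

As $\varepsilon\le B$ and $\gamma\le1$, these imply $\gamma^2R\le2B$ and $\ell^2\gamma^4NR/n_0\le2B^2$. Substituting into (7),

$$A\ge\frac{c_1^2B}{4\ell^2},\qquad \frac{A^2n_0R}{NB}\ge\frac{c_1^4B}{8\ell^2}.$$

Hence $A^2/(24V)\ge4\eta B$ for a constant $c_2\le1$ that depends only on $c_1$. Increasing $C_4$ also ensures $n_0A\ge256$.

*Step 4. The step size.* By Chebyshev's and Markov's inequalities, with conditional probability at least $3/4$ we have $P[\phi r]\ge A/2$ and $P\phi^2\le V$. Since $16\le V/A\le16+N$, the grid of step sizes contains some $t\in[A/(12V),A/(6V)]$. For this $t$,

$$P[2t\phi r-3t^2\phi^2]\ge tA-3t^2V\ge\frac{A^2}{24V}.$$

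The map $h\mapsto2hr-3h^2$ is concave and has its maximizer in $[-1,1]$. So applying $T_1$ to $t\phi$ can only increase the left side. ∎

**Proof of Lemma 3** Let $\delta_k=\min_{g\in\mathcal G}P(g-f_k)^2$. In each round we condition on the earlier rounds and require two events.

First, if $f_k$ is unbalanced, fix one violating triple, and require that Lemma 16 succeed for it in at least one repetition. Only one triple is involved, so no union bound over $\mathcal G$ is needed here.

Second, require that on the validation batch, for all $h\in\mathcal C_k$ and $g\in\mathcal G$,

$$|(\widehat P-P)[2hr-2h^2]|\le Ph^2+\zeta,\qquad |(\widehat P-P)b^2|\le\tfrac12Pb^2+\zeta,$$

where $\zeta=C(\log M+\ell)/n_0$. By (5), $\zeta\le\eta\varepsilon/2$.

By Lemma 16 and (6), both events hold in all rounds with probability at least $1-1/n$. We work on this event.

*Step 1. The algorithm does not stop at an unbalanced fit.* For the fixed violating triple, $\widehat G_k\ge4\eta B-\zeta\ge3\eta B$, whereas $\widehat\delta_k+\varepsilon\le2B$.

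*Step 2. The algorithm stops.* Let

$$E_k=P(f_k-Y)^2-\min_{g\in\mathcal G}P(g-Y)^2\in[-4,4].$$

If $E_k\ge0$, take $g$ of least source risk and $h=b/3$. Then $P[2hr-3h^2]=E_k/3$.

If $E_k<0$, take $g$ nearest to $f_k$ in $L^2(P_X)$ and $h=-b/3$. Then $-2P[br]\ge|E_k|-\delta_k$, so $P[2hr-3h^2]\ge(|E_k|-2\delta_k)/3$.

In both cases,

$$|E_k|\le3(\widehat G_k+\zeta)+2\delta_k.$$

Suppose round $k$ does not stop. Then $\widehat G_k\ge2\zeta$ and $\widehat G_k\ge\eta(\delta_k+\varepsilon)/2$, so $|E_k|+\varepsilon\le9\widehat G_k/\eta$. Truncation does not increase the loss. Therefore

$$E_k-E_{k+1}\ge P[2h_kr-h_k^2]\ge\widehat G_k-\zeta\ge\frac\eta{18}\big(|E_k|+\varepsilon\big).$$

While $E_k\ge0$, the quantity $E_k+\varepsilon$ shrinks by a factor $1-\eta/18$ in each round. Once $E_k<0$, the quantity $|E_k|+\varepsilon$ grows by a factor $1+\eta/18$, and it cannot exceed $5$. Each phase thus lasts $\mathcal O(\ell/\eta)$ rounds.

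For large $C_3$ the algorithm stops, and by Step 1 its output is balanced. Lemma 15 completes the proof. ∎

**Proof of Theorem 4** We treat general $m$ for later use. Put $p=d/\alpha$, so that $N_j=\gamma_j^{-p}$. For $j\le J$ we have $c\sqrt\varepsilon\le\gamma_j\le1$. Hence (5) holds with

$$\varepsilon=C\ell^8\Big(\frac Dn+(n\bar m)^{-\frac1{p-1}}1\{p>3\}+n^{-\frac2{p-2}}1\{p>4\}\Big). \tag{8}$$

If this exceeds one, any output bounded by one suffices. Otherwise Lemmas 3 and 14 give regret at most $C\varepsilon$. When $m=0$, the third term is at most the second. ∎

**Proof of Corollary 6, upper bound** Partition $[0,1]^d$ into $\mathcal O(K_H)$ equal cubes of side $c(1+H)^{-1/(\alpha\wedge1)}$. Condition $P$ and $Q$ on a cube $I$, and rescale it to unit size. The resulting log ratio has Hölder norm at most one.

Apply Theorem 4 with $H=1$ in each cube, using the $n_I$ observations that fall in it. The total regret is at most the $Q_X(I)$-weighted sum of the conditional regrets. Since $n_I$ is binomial,

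$$\sum_IQ_X(I)\,\mathbb E\frac1{n_I+1}\le\sum_{I:\,P_X(I)>0}\frac{Q_X(I)}{nP_X(I)}\lesssim\frac{K_H\Lambda}{n}.$$

Jensen's inequality handles the term with exponent $\omega\le1$. ∎

## Appendix C. Error Analysis for Undersmoothed Reweighted Estimators

**Proof of Lemma 8**

*Step 1. Coverage.* By Cramer's rule and maximality of the volume, every sample point of the batch in $I$ lies in $I^\circ$. So $I\setminus I^\circ$ is determined by at most $q$ sample points and contains none of the others.

Let $m'$ be the batch size. For a given cell, a union bound over index sets gives

$$\Pr\{\mu(I\setminus I^\circ)>t\}\le(m'+1)^q(1-t)^{m'-q}.$$

There are $\mathcal O(m^2)$ cells. So with $t=C\ell^3/m$, and with probability at least $1-1/(2n)$, we have $\mu(I\setminus I^\circ)\le t$ for all cells and batches. Condition on such $U_1,\dots,U_m$. The $Z_i$ are then independent, with means $\pi(U_i)$.

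Let $A_I$ be the set of points that use the cell $I$ in (2). If $I$ is a leaf, then $\mu(A_I)\le1/m$. Otherwise $A_I$ lies in the union of the sets $I'\setminus(I')^\circ$ over the children $I'$ of $I$. Thus $\mu(A_I)\le2^dt$ in both cases. The points that use no cell have mass at most $t$.

*Step 2. Bias.* The weights $w_i$ reproduce polynomials of degree $s$ and satisfy $\sum_i|w_i|\le q$. Also $\|\pi\|_{\mathcal H^\alpha}\le C$. So the bias of $\widetilde\pi$ is at most $C\gamma_{j\wedge J'}$ at points that use level $j$. As $2\alpha<d$,

$$\|\mathbb E\widetilde\pi-\pi\|_{L^2(\mu)}^2\lesssim t+t\sum_{j<J'}N_j\gamma_j^2+\gamma_{J'}^2\lesssim\ell^3m^{-2\alpha/d}.$$

Let $e_l(u)$ be the bias of the $l$th group average before truncation. If $|e_l(u)|\le a/4$, Hoeffding's inequality shows that truncation acts with probability at most $1/m$. If $|e_l(u)|>a/4$, the error after truncation is at most $1\le4|e_l(u)|/a$. Hence $|\mathbb E\widehat\pi_l-\pi|\lesssim|e_l|+1/m$ everywhere.

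The function $F(z)=\sum_{k\le K}\prod_{l\le k}z_l$ is affine in each variable. On $[0,1-a/2]^K$, it and its partial derivatives are bounded by $2/a$. Independence gives $\mathbb EF(\widehat\pi)=F(\mathbb E\widehat\pi)$, and $|F(\pi,\dots,\pi)-\varrho|\lesssim1/m$. Since $P_X\otimes\mathrm{Leb}\le2\mu$, we obtain

$$\|\mathbb E\widehat\varrho-\varrho\|_{L^2(P_X)}\lesssim\ell^3m^{-\alpha/d}.$$

*Step 3. Fluctuation.* Changing $Z_i$ changes $F(\widehat\pi)$ by at most $C$, and only on $G_i=\bigcup_{I:\,i\in\mathcal B_I}A_I$. This set has mass $\mathcal O(\ell t)$, and each point lies in at most $qK^2$ of the sets $G_i$.

By the Cauchy–Schwarz inequality, the squared bounded differences of $P[\widehat\varrho\varphi]$ therefore sum to at most

$$C\ell tK^2P\varphi^2\lesssim\ell^6P\varphi^2/m.$$

McDiarmid's inequality and a union bound over $\Phi$ complete the proof. ∎

**Proof of Theorem 9** Let $\widehat L(f)=\widehat P[\widehat\varrho(f-Y)^2]$ and $\|h\|^2=\widehat P[\widehat\varrho h^2]$, and put $v=\|\widehat g_1-\widehat g_2\|^2/4$. The minimum in (4) equals $2\widehat L(\widehat f)+v$. For $g\in\mathcal G$, the average of the objective at $(g,\widehat g_2)$ and $(\widehat g_1,g)$ is

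$$\widehat L(g)+\widehat L(\widehat f)+\tfrac34v-\tfrac14\|\widehat f-g\|^2.$$

Comparing the two gives $\widehat P[\widehat\varrho\,\varphi_{\widehat f,g}]\le0$, where

$$\varphi_{f,g}=(f-Y)^2-(g-Y)^2+\tfrac14(f-g)^2.$$

There are at most $M^3$ such functions with $f$ a midpoint, and $|\varphi_{f,g}|\le5|f-g|$. By Lemma 8, inequality (6) and Young's inequality, with probability at least $1-2/n$ they all satisfy

$$P[\varrho\varphi_{f,g}]\le\widehat P[\widehat\varrho\varphi_{f,g}]+\tfrac14e^{-H}P(f-g)^2+C\ell^7\big(m^{-2\alpha/d}+D/n\big).$$

The quadratic term in $\varphi_{f,g}$ absorbs the middle term on the right. Take $f=\widehat f$ and apply Lemma 14. Regret is at most $4$ on the exceptional events. ∎

## Appendix D. Minimax Analysis

**Proof of Theorem 10, upper bound** For $p=d/\alpha\le3$, use Theorem 4. For $p>3$, the three quantities

$$n^{-2/(p-2)},\qquad (n\bar m)^{-1/(p-1)},\qquad \bar m^{-2/p}$$

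coincide at $\bar m=n^{p/(p-2)}$. For smaller $\bar m$ they are in increasing order, so (8) gives the claim. For larger $\bar m$ the third is the smallest and $m\asymp\bar m$, so Theorem 9 applies. ∎

**Proof of Theorem 10, lower bound** Estimating the mean of a random sign gives $\mathcal R_{n,m}\gtrsim1/n$.

Next take $P=Q$, with mass $1/n$ on $D_0-1$ of the points in Definition 2 and the remaining mass on the last. Assign these points independent uniform signs as noiseless labels. Each light point is unseen with probability at least $1/4$, so $\mathcal R_{n,m}\ge(D_0-1)/(4n)$.

It remains to obtain the term $\Delta_{n,m}$. We may assume $\bar m\le n^{d/(2\alpha)}$, since otherwise $\Delta_{n,m}\le1/n$. Fix an estimator, without loss of generality bounded by one, and let $\mathcal R\ge0$ be its worst-case expected regret.

*Step 1. A signed measure.* Let $N\ge24\bar m$ be a $d$th power, and let $k=\lceil3\log_2N\rceil$. Markov's polynomial inequality gives $|h'(0)|\le2k^2\sup_{[0,1]}|h|$ for polynomials $h$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[0,1]$ such that

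$$|\xi|([0,1])=1,\qquad \int u\,d\xi\ge\frac1{2k^2},\qquad \int u^i\,d\xi=0\quad(2\le i\le k). \tag{9}$$

*Step 2. The prior.* Divide $[0,1/2]^d$ into $N$ equal cells. Fix a smooth $\psi$ with $|\psi|\le1$, supported inside the unit cube, that equals $1$ and $-1$ on two congruent subcubes. Let $\psi_i$ be its rescaled copy in cell $i$, and let $\Omega_i$ be the union of the two rescaled subcubes.

Put $\gamma=c_0N^{-\alpha/d}\le1/2$, and draw a uniform sign $\tau$. Each cell receives a mass $p_i$, spread uniformly on $\Omega_i$. The cells are generated independently, with two types.

- With probability $\bar m/N$, the cell is a *decoy*. Then $p_i=1/\bar m$, $\varrho=1$, and $Y$ is a uniform sign independent of $X$.
- Otherwise it is a *signal* cell. Draw $u_i\sim|\xi|$, let $e_i=(d\xi/d|\xi|)(u_i)\in\{\pm1\}$, and draw a uniform sign $\sigma_i$. Set

$$p_i=u_i/N,\qquad \varrho=1+\gamma\sigma_i\psi_i,\qquad Y=\tau e_i\sigma_i\psi_i(X).$$

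Outside the cells set $\varrho=1$. For small $c_0$ we have $\|\log\varrho\|_{\mathcal H^\alpha}\le H$.

Let $\widetilde P$ be the resulting covariate measure, and let $\Sigma=\sum_ip_i$. The measure $\varrho\widetilde P$ also has mass $\Sigma$, so dividing both by $\Sigma$ gives an admissible pair. We have $\mathbb E\Sigma\le2$ and $\mathbb E\Sigma^2\le C$. Moreover $\Sigma\in[1/2,3]$ except with probability $Ce^{-cn}$.

Generate the three samples as Poisson processes, with covariate intensities $4n\widetilde P$, $4\bar m\widetilde P$ and $4\bar m\varrho\widetilde P$. Except with probability $Ce^{-cn}$, they contain at least $n$, $m$ and $m$ points. In that case apply the estimator to random subsamples of these sizes, and otherwise output $0$.

Compare with the constant $\tau z\in\mathcal F$, where $z=\gamma/(8k^2)$. Using $\varrho\ge1/2$,

$$2\mathcal R+Ce^{-cn}\ge\mathbb E\int\big(\tfrac12\widehat f^2-2\widehat f\varrho f_0\big)d\widetilde P+\mathbb E\Big[2z\tau\int\varrho f_0\,d\widetilde P-z^2\Sigma\Big]. \tag{10}$$

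On a signal set $\Omega_i$ we have $\varrho f_0=\tau e_i(\sigma_i\psi_i+\gamma)$, and on a decoy $f_0=0$. Hence

$$\tau\int\varrho f_0\,d\widetilde P=\gamma\sum_{\text{signal }i}p_ie_i. \tag{11}$$

By (9), this has mean at least $2z$. So the second expectation in (10) is at least $2z^2$. It remains to show that the first is not too negative.

*Step 3. The data do not reveal $\tau$.* The number of points in a signal cell is Poisson with mean $\vartheta u_i$, where $\vartheta=(4n+8\bar m)/N\le1/2$.

Given $t$ points, and after averaging over $\sigma_i$, their joint law depends on $(\tau,u_i)$ only through $\tau e_i$. Call it $\Gamma_t^{\tau e_i}$. For $t\le1$ we have $\Gamma_t^+=\Gamma_t^-$. The laws of one cell's data under $\tau=\pm1$ therefore differ by

$$\Big(1-\frac{\bar m}N\Big)\sum_{t\ge2}(\Gamma_t^+-\Gamma_t^-)\int\frac{(\vartheta u)^t}{t!}e^{-\vartheta u}\,d\xi(u).$$

Expand the exponential. By (9), all terms of degree at most $k$ vanish. The total variation distance for one cell is thus at most $\sum_{i>k}(2\vartheta)^i/i!\le2^{-k}\le N^{-3}$. The cells are independent given $\tau$, so the distance for the whole data set is at most $N^{-2}$.

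*Step 4. Cells without a labeled point.* Condition on the parameters and covariates of cell $i$, which are independent of $\tau$ and of the other cells. Suppose the cell has no labeled point.

Drop the nonnegative term $\frac12\widehat f^2$. What remains of the cell's contribution to the first integral in (10) is $\tau$ times a function of the other cells' data, bounded by $3/N$. By Step 3, its expectation is at least $-3N^{-3}$. These cells together contribute at least $-3N^{-2}$.

*Step 5. Cells with a labeled point.* Condition on $\tau$ and all the data. Let $s_i$ and $t_i$ be the conditional means of $p_i1\{i\text{ is a signal cell}\}$ and of $p_i$. Since $|\varrho f_0|\le3/2$, the cell contributes at least

$$\min_x\big(\tfrac12t_ix^2-3s_i|x|\big)=-\frac{9s_i^2}{2t_i}.$$

A decoy has total intensity at most $12$. At each observed point, the ratio of signal intensity to decoy intensity is at most $2\bar m/N\le1$. So for a nonempty cell, the likelihood ratio of any signal configuration to the decoy is at most $2e^{12}\bar m/N$.

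The prior mean of $p_i1\{\text{signal}\}$ is at most $1/N$, and that of $p_i1\{\text{decoy}\}$ equals $1/N$. Bayes' rule therefore gives $s_i/t_i\le C\bar m/N$. In addition,

$$\mathbb E\big[s_i1\{\text{cell }i\text{ has a labeled point}\}\big]\le\frac1N\cdot\frac{4n}N.$$

These cells together contribute at least $-Cn\bar m/N^2$.

*Step 6. Choice of $N$.* Combining the steps,

$$\mathcal R\ge c\,\frac{N^{-2\alpha/d}}{\log^4N}-C\,\frac{n\bar m}{N^2}-Ce^{-cn}.$$

Take $N$ to be a $d$th power comparable to a large constant times $\max\{\bar m,(n\bar m\ell^4)^{d/(2d-2\alpha)}\}$. The first term then dominates. As $\alpha<d/3$, it is at least $c\ell^{-6}\Delta_{n,m}$. ∎

**Proof of Theorem 11** By the bound $c/n$, we may again assume $\bar m\le n^{d/(2\alpha)}$. Use the same prior with $N\asymp\bar m$. A constant output $\widehat c$ has regret $(\widehat c-\mathbb E_QY)^2$.

The variable (11) has mean at least $2z$ and variance at most $\gamma^2/N=o(z^2)$. So $\tau\mathbb E_QY\ge z/3$ with probability $1-o(1)$. By Step 3, $\tau\widehat c\le0$ with probability at least $1/2-N^{-2}$. The expected regret is therefore at least a constant times $z^2\asymp\ell^{-4}\bar m^{-2\alpha/d}$. ∎

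**Proof of Corollary 6, lower bound** The hard pairs $(P^0,Q^0)$ above, built with $H=1$, are supported in $[0,1/2]^d$ and have ratio at most $3/2$. Let $\delta_*$ be the point mass at $X=(1,\dots,1)$, $Y=0$. Set

$$P=\tfrac2\Lambda P^0+\big(1-\tfrac2\Lambda\big)\delta_*,\qquad Q=(1-n^{-3})Q^0+n^{-3}\delta_*.$$

Interpolating with a fixed smooth cutoff gives a ratio bounded by $\Lambda$, whose logarithm has Hölder norm $\mathcal O(\ell)$. The regrets under $Q$ and $Q^0$ differ by $\mathcal O(n^{-3})$.

A sample of size $n$ from $P$ can be simulated from $\lceil4n/\Lambda\rceil$ observations from $P^0$, except with probability $e^{-cn/\Lambda}$. The lower bound of Theorem 10 at this sample size gives the claim. For the term $D_0/n$ the covariate laws are fixed, so any number of unlabeled samples can be simulated as well. ∎

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

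B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.

A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

C. Duan, Y. Jiao, L. Kang, X. Lu, and J. Z. Yang. On convergence rates of deep nonparametric regression under covariate shift. Manuscript.

J. Ge, S. Tang, J. Fan, C. Ma, and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961, 2023.

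D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

Y. Jiao, L. Kang, Y. Xiang, J. Z. Yang, and F. Zhou. Latent-space importance weighting under covariate shift. arXiv:2610.15571, 2026.

M. Kato, K. Matsui, and R. Inokuchi. Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv:2310.16638, 2023.

M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

R.-R. Liu, J. Fan, L. Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

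J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 2021.

C. Ma, R. Pathak, and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

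S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031, 2025.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

Z. Zeng, S. Balakrishnan, Y. Han, and E. Kennedy. Causal inference with high-dimensional discrete covariates. Preprint, 2024.
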